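# A Short Proof that Truncation Is Asymptotically Optimal Against Sparse Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse attack overwrites a few coordinates of a classifier's input with arbitrary values. Beliaev, Delgosha, Hassani and Pedarsani showed that, for a Gaussian mixture with diagonal covariance, truncated linear classifiers withstand asymptotically as large an attack as any classifier. We give a short, self-contained proof of their theorem. We project the class mean onto an $\ell_1$-ball and subtract the projection. A truncated classifier under attack does almost as well as the Bayes classifier for the resulting mixture, and a slightly stronger adversary can simulate that same mixture. The proof covers the full range of the original statement, and lowers the gap between the two budgets from $O_\varepsilon(\log^2 d)$ to $O(\log d)$ with an absolute constant.

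## 1 Introduction

Accurate classifiers can often be fooled by small changes to their inputs [1], and training on such changes is a standard defense [2]. In this paper the change is measured in the $\ell_0$-norm, so the adversary may alter only a few coordinates but may alter them by any amount. Linear and piecewise linear classifiers are vulnerable to these attacks [3].

Delgosha, Hassani and Pedarsani [4] proposed discarding the most extreme terms of an inner product, an operation they call truncation. Beliaev, Delgosha, Hassani and Pedarsani [5, Theorem 2] then proved that truncation with optimized weights is asymptotically optimal for Gaussian mixtures with diagonal covariance. Theirs is the only proof of this theorem that we know. It sorts the coordinates by signal-to-noise ratio and cuts the list at an index determined by the target error. The classifier ignores the strong coordinates, and the adversary erases them by a strategy from [4] whose output density is computed explicitly. The two resulting bounds are then matched using a Lipschitz estimate for the Gaussian tail. In all, the argument uses a lower-bound theorem, five lemmas and a corollary.

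Our adversary shrinks the mean instead of erasing coordinates. If the shrinkage is the projection of the mean onto an $\ell_1$-ball, then one identity, (2) below, shows that it exactly equals our bound on the cost of truncation. The upper and lower bounds therefore have the same main term from the start. No ranking of features, cut index, erasure density or matching estimate is needed.

The ingredients have precedents. Bhagoji, Cullina and Mittal [6] used the projection and its optimality condition to solve the Gaussian problem for convex perturbation sets; see also [7]. Their theorem does not apply to the $\ell_0$-ball, which is not convex. The idea of one least favorable pair serving both the statistician and the adversary is older, and appears in Huber's robust tests [8]. Our Lemma 1 sharpens [4, Lemma 1], and also follows from the exact range of a truncated sum found in [9]. Lemma 2 is the classical maximal coupling [10]. Such couplings were used for $\ell_0$ lower bounds in [11], and the use of Markov's inequality to enforce the budget is from [4]. Our contribution is to reduce both sides of the $\ell_0$ problem to a single $\ell_1$ projection.

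The whole proof consists of Section 3.2 and Appendices A and B. It uses no result from these papers.

## 2 Problem Setup

Let $(x,y)$ be a random input in $\mathbb R^d$ with a label in $\{\pm1\}$. Write $\|v\|_0$ for the number of nonzero coordinates of $v$. An adversary with budget $k\ge0$ may replace $x$ by any point of $\mathcal B_0(x,k)=\{x':\|x-x'\|_0\le k\}$. The robust error of a measurable classifier $\mathcal C$, and the optimal robust error, are

$$
\mathcal L(\mathcal C,k)=\mathbb P\big(\exists\,x'\in\mathcal B_0(x,k):\ \mathcal C(x')\ne y\big),
\qquad
\mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).
$$

Both are nondecreasing in $k$. Throughout, $\log$ is the natural logarithm, $\odot$ is the coordinatewise product, and $\bar\Phi$ is the standard normal tail function.

## 3 The Proposed Classifier

### 3.1 Truncation

Let $s_1\ge\dots\ge s_d$ be the entries of $w\odot x$ in decreasing order. For an integer $0\le k\le d/2$, the truncated inner product and the truncated linear classifier of [4, 5] are

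$$
\langle w,x\rangle_k=\sum_{i=k+1}^{d-k}s_i,
\qquad
\mathcal C_w^{(k)}(x)=\operatorname{sgn}\langle w,x\rangle_k .
$$

As in [5], a score of zero counts as an error. The best error in this class is

$$
\mathcal L^{\rm Trunc}(k)=\inf_w\mathcal L(\mathcal C_w^{(k)},k).
$$

For $k>d/2$ there is no such classifier, and we set $\mathcal L^{\rm Trunc}(k)=1$.

### 3.2 Choice of the Weights

Given a vector $\mu$, which will be the class mean, and a radius $r>0$, let

$$
u=\operatorname*{arg\,min}_{\|v\|_1\le r}\|\mu-v\|_2,
\qquad w=\mu-u. \tag{1}
$$

Moving from $u$ toward any other point $v$ of the ball cannot decrease the distance to $\mu$, so $\langle w,v-u\rangle\le0$. Hence

$$
\langle w,u\rangle=\max_{\|v\|_1\le r}\langle w,v\rangle=r\|w\|_\infty. \tag{2}
$$

The classifier will use the weights $w$, and the adversary will shift the mean by $u$.

## 4 Theoretical Framework

The model is that of [5]. The label $y$ is uniform and $x=y\mu+z$, where $z\sim\mathcal N(0,\Sigma)$ is independent of $y$. The matrix $\Sigma$ is diagonal and positive definite, and $\|\Sigma^{-1/2}\mu\|_2=1$.

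We use one textbook fact. For the balanced mixture of $\mathcal N(\pm m,\Sigma)$, the likelihood ratio test is linear and the Bayes error is $\bar\Phi(\|\Sigma^{-1/2}m\|_2)$. In particular, $\mathcal L^*(0)=\mathcal L^{\rm Trunc}(0)=\bar\Phi(1)$.

### 4.1 Asymptotic Optimality of Truncation

We first compare the two errors directly. The proof is in Appendix A.

**Theorem 1.** *For $d\ge3$, every integer $k\ge1$ and every real $K>0$,*

$$
\min\Big\{\frac12,\ \mathcal L^{\rm Trunc}(k)\Big\}\le\mathcal L^*(K)+\frac1d+\frac kK\sqrt{8\log d}.
$$

The theorem of [5] is phrased in terms of the largest tolerable budgets. Its proof there treats budgets as real numbers, and we do the same, rounding the truncation level down so that $\mathcal L^{\rm Trunc}(k)=\mathcal L^{\rm Trunc}(\lfloor k\rfloor)$. For $\bar\Phi(1)<\varepsilon<1/2$, put

$$
k^{\rm Trunc}(\varepsilon)=\sup\{k:\mathcal L^{\rm Trunc}(k)\le\varepsilon\},
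\qquad
k^*(\varepsilon)=\sup\{k:\mathcal L^*(k)\le\varepsilon\},
$$

and let $\alpha^{\rm Trunc}=\log_d k^{\rm Trunc}$ and $\alpha^*=\log_d k^*$.

**Theorem 2** (Theorem 2 of [5], with explicit constants). *Let*

$$
c_1=\frac1{\log d}+\sqrt{\frac2{\log d}},
\qquad
c_2=\frac{\log(4\log d)}{\log d}.
$$

*Whenever $\bar\Phi(1)+c_1<\varepsilon<1/2$,*

$$
\alpha^*(\varepsilon)\ \ge\ \alpha^{\rm Trunc}(\varepsilon)\ \ge\ \alpha^*(\varepsilon-c_1)-c_2 .
$$

*The same holds if both suprema are taken over integers, provided that $\alpha^{\rm Trunc}(\varepsilon)$ is then defined, that is, $k^{\rm Trunc}(\varepsilon)\ne0$.*

The proof is in Appendix B. Both constants tend to zero as $d\to\infty$, and neither depends on $\mu$, $\Sigma$ or $\varepsilon$. The range of $\varepsilon$ and the constant $c_1$ are those of [5]. Our $c_2$ is smaller: where we have $4\log d$, the proof in [5] has a quantity that exceeds $16\log^2d$ and diverges as $d\to\infty$ and $\varepsilon\to1/2$.

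Appendix C, which the proof does not use, extends the argument to correlated noise. It also shows that the proviso for integer budgets cannot be dropped.

## Appendix A: Proof of Theorem 1

We need one lemma for the classifier and one for the adversary. Both are proved at the end of this section.

**Lemma 1.** *If $k\le d/2$ is an integer, $x'\in\mathcal B_0(x,k)$ and $y\in\{\pm1\}$, then*

$$
y\langle w,x'\rangle_k\ge y\langle w,x\rangle-2k\|w\odot x\|_\infty .
$$

**Lemma 2.** *For $a,b\in\mathbb R$, there are $X\sim\mathcal N(a,1)$ and $\tilde X\sim\mathcal N(b,1)$ with $\mathbb P(X\ne\tilde X)\le|a-b|/\sqrt{2\pi}$.*

**Proof of Theorem 1.** Rescaling coordinates preserves $\ell_0$ distances and can be absorbed into the weights. We may therefore assume $\Sigma=I$ and $\|\mu\|_2=1$. Set

$$
M=3\sqrt{\log d},\qquad r=2kM,
$$

and take $u,w$ from (1). We compare both errors with $\bar\Phi(\|w\|_2)$, the Bayes error of the mixture $\mathcal N(\pm w,I)$.

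*The classifier.* We claim that

$$
\min\{1/2,\ \mathcal L^{\rm Trunc}(k)\}\le\bar\Phi(\|w\|_2)+1/d. \tag{3}
$$

This is clear if $w=0$. Otherwise $\mu$ lies outside the ball, so $2k<r<\|\mu\|_1\le d$ and $\mathcal C_w^{(k)}$ is defined. When $\|x\|_\infty\le M$, Lemma 1 and (2) give, for every $x'\in\mathcal B_0(x,k)$,

$$
y\langle w,x'\rangle_k\ \ge\ y\langle w,x\rangle-r\|w\|_\infty\ =\ y\langle w,x\rangle-\langle w,u\rangle\ =\ \|w\|_2^2+y\langle w,z\rangle .
$$

The last expression is nonpositive with probability $\bar\Phi(\|w\|_2)$. Also, since $|\mu_i|\le1\le\sqrt{\log d}$ and $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$,

$$
\mathbb P(\|x\|_\infty>M)\le 2d\,\bar\Phi\big(2\sqrt{\log d}\big)\le1/d .
$$

Adding these two probabilities proves (3).

*The adversary.* Given $y$, apply Lemma 2 independently in each coordinate, with $a=y\mu_i$ and $b=yw_i$. This couples $x$ with a vector $\tilde x$ whose law given $y$ is $\mathcal N(yw,I)$, and

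$$
\mathbb E\|x-\tilde x\|_0\le\|u\|_1/\sqrt{2\pi}\le r/\sqrt{2\pi}.
$$

If a classifier $\mathcal C$ errs on $\tilde x$, then either it has a robust error at $x$ or $\tilde x\notin\mathcal B_0(x,K)$. By the Bayes bound and Markov's inequality,

$$
\bar\Phi(\|w\|_2)\ \le\ \mathbb P(\mathcal C(\tilde x)\ne y)\ \le\ \mathcal L(\mathcal C,K)+\frac r{\sqrt{2\pi}\,K}. \tag{4}
$$

Take the infimum over $\mathcal C$ and combine with (3). Since $6/\sqrt{2\pi}<\sqrt8$, the theorem follows. ∎

**Proof of Lemma 1.** Truncation is odd in $w$, so we may take $y=1$. Let $s$ and $s'$ be the decreasing rearrangements of $w\odot x$ and $w\odot x'$. At least $i$ of the $i+k$ largest entries of $w\odot x$ are unchanged, so $s'_i\ge s_{i+k}$. Summing over $k<i\le d-k$ gives

$$
\langle w,x'\rangle_k\ge\langle w,x\rangle-(s_1+\dots+s_{2k})\ge\langle w,x\rangle-2k\|w\odot x\|_\infty. \qquad ∎
$$

**Proof of Lemma 2.** Let $G_a$ and $G_b$ be the plane regions under the two densities. Draw a uniform point of $G_a$. Keep it if it lies in $G_b$, and otherwise reflect it in the vertical line through $(a+b)/2$. The reflection maps $G_a\setminus G_b$ onto $G_b\setminus G_a$, so the resulting point is uniform in $G_b$. Let $X$ and $\tilde X$ be the horizontal coordinates before and after. They differ with probability

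$$
\operatorname{area}(G_a\setminus G_b)=\mathbb P\big(|\mathcal N(0,1)|\le|a-b|/2\big)\le|a-b|/\sqrt{2\pi}. \qquad ∎
$$

## Appendix B: Proof of Theorem 2

The first inequality holds because $\mathcal L^*\le\mathcal L^{\rm Trunc}$.

For the second, note that the hypothesis forces $d\ge3$. Let $n=k^{\rm Trunc}(\varepsilon)$. This is one more than the largest integer $k$ with $\mathcal L^{\rm Trunc}(k)\le\varepsilon$, so $n$ is a positive integer and $\mathcal L^{\rm Trunc}(n)>\varepsilon$. Theorem 1 with $k=n$ and $K=2n\log d$ gives

$$
\varepsilon<\mathcal L^*(K)+\frac1d+\sqrt{\frac2{\log d}}\le\mathcal L^*(K)+c_1 .
$$

Since $\mathcal L^*$ is nondecreasing,

$$
k^*(\varepsilon-c_1)\le2n\log d .
$$

Taking logarithms to base $d$ proves the claim. With integer budgets, the left side can only decrease and $k^{\rm Trunc}(\varepsilon)$ becomes $n-1$. If this is nonzero, then $2n\le4(n-1)$ and the claim follows again. ∎

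## Appendix C: Two Complements

### C.1 Correlated noise

Let $\Sigma$ be any positive definite matrix with $\|\Sigma^{-1/2}\mu\|_2=1$, and let $\lambda$ be the smallest eigenvalue of its correlation matrix. Then Theorem 1 holds with its last term divided by $\sqrt\lambda$. Consequently Theorem 2 holds with $c_2=\log_d(4\lambda^{-1/2}\log d)$, and truncation is asymptotically optimal whenever $\lambda\ge d^{-o(1)}$. Optimality for non-diagonal covariances was left open in [4], where the lower bound was already extended by reduction to the diagonal case.

To see this, rescale so that $\Sigma_{ii}=1$. Then $|\mu_i|\le1$ by Cauchy–Schwarz. In (1), minimize $\|\Sigma^{-1/2}(\mu-v)\|_2$ instead, and set $w=\Sigma^{-1}(\mu-u)$. The proofs of (2) and (3) carry over, with $\|\Sigma^{-1/2}(\mu-u)\|_2$ in place of $\|w\|_2$.

For (4), write $z=z'+z''$ with independent Gaussian summands of covariances $\lambda I$ and $\Sigma-\lambda I$. Given $y$ and $z''$, the coordinates of $x$ are independent with variance $\lambda$. Lemma 2, rescaled, shifts their mean by $-yu$ while changing at most $r/\sqrt{2\pi\lambda}$ coordinates on average. The rest of the proof is the same.

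### C.2 Integer budgets

Suppose budgets are integers and we set $\log_d0=-\infty$. Then, without its proviso, Theorem 2 fails for every choice of vanishing $c_1,c_2$, as the following example shows.

Take $\Sigma=I$, and let $\mu$ have its first $m$ coordinates equal to $m^{-1/2}$ and the rest zero. Put $\eta=\sqrt{(\log m)/m}$. All estimates below are for $m\to\infty$, uniformly in $d\ge m$. By symmetry we condition on $y=1$.

*A clipped sum.* Let $\psi$ clip its argument to $[-T,T]$, where $T=\sqrt{\log m}$, and classify by the sign of $\sum_{i\le m}\psi(x_i)$. Changing one coordinate moves this sum by at most $2T$. Each summand has mean

$$
\int_0^{m^{-1/2}}\mathbb P(|t+z_1|<T)\,dt=m^{-1/2}-O(1/m),
$$

variance $\sigma^2\in[1/2,1]$, and bounded third absolute central moment $\tau$. By the Berry–Esseen theorem [12, XVI.5], the distribution function of the standardized sum is within $3\tau/(\sigma^3\sqrt m)$ of the normal one. Hence

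$$
\mathcal L^*(1)\le\bar\Phi(1-2\eta)+o(\eta).
$$

*Truncated classifiers.* Let $\|w\|_2=1$ and $1\le k\le d/2$, and let $s$ be as in Section 3.1. The adversary makes each positive entry among $s_1,\dots,s_k$ very negative. Then either no positive entry remains, or the score is $\sum_{i>2k}s_i$. The average of the $j$ smallest entries is nondecreasing in $j$, so the attack succeeds if $\langle w,x\rangle\le0$ or $\langle w,x\rangle\le s_1+s_2$.

If $\langle w,\mu\rangle\le1-2.5\eta$, the first event has probability at least $\bar\Phi(1-2.5\eta)$. Otherwise $\|w-\mu\|_2^2<5\eta$, so at least $m/2$ indices $i\le m$ have $w_i\ge0.99/\sqrt m$. Independently for each of them, $x_i\ge\sqrt{1.7\log m}$ with probability at least $m^{-0.9}$. Thus $s_1+s_2\ge2.5\eta$ except with probability $o(\eta)$, and we use the second event. In both cases,

$$
\mathcal L(\mathcal C_w^{(k)},k)\ge\bar\Phi(1-2.5\eta)-o(\eta).
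$$

Now fix a large $m$, put $\varepsilon=\bar\Phi(1-2.25\eta)$, and let $d\to\infty$. With integer budgets, $k^{\rm Trunc}(\varepsilon)=0$, whereas $k^*(\varepsilon-c_1)\ge1$ for all large $d$.
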